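# Bayesian Sampling for Univariate Normal Mixtures Can Be Trapped However Many Components Are Fitted

Claude

*Autonomous unpublished manuscript*

SUMMARY

Data augmentation for normal mixtures converges geometrically, and it is natural to hope that, labels apart, it converges quickly once enough components are fitted. We show that no number of components guarantees this on the real line when each has its own unknown variance. For every $K\geq2$, a mixture of only two normal densities, with equal variances, unequal weights and close enough means, gives the $K$-component population likelihood a spurious maximum enclosed by a barrier. How close the means must be depends on $K$ and on the weights. With three separated components, a single density has this property for every $K\geq3$. A sampler that updates allocations and parameters in turn, started at random in a suitable open set, then remains in a region of vanishing posterior mass for a time exponential in the sample size. This holds for proper priors with positive continuous density and for the non-informative approximation of Diebolt and Robert.

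*Keywords*: DATA AUGMENTATION; GIBBS SAMPLING; HEAT EQUATION; LOCAL MAXIMA; METHOD OF MOMENTS; OVERFITTED MIXTURES

## 1. INTRODUCTION

### 1.1. *Mixture Estimation by Simulation*

Bayes estimators for a normal mixture are usually computed by simulating in turn the allocations of the observations and the parameters. Diebolt and Robert (1994) proved that this *data augmentation* algorithm is uniformly geometrically ergodic, and regarded this as an assurance of fast convergence. Their rate, however, depends on the sample in an unspecified way. The chain may fail to exchange the labels of the components (Celeux *et al.*, 2000), but that failure alone does not affect quantities which ignore the labels (Geweke, 2007). The substantive question is whether the chain finds the right density.

When it does not, the obvious remedy is to fit more components than are needed, since a spare component should be free to move to where the fit is poor. We show that this remedy can fail in the model of Diebolt and Robert, the univariate normal mixture with all parameters unknown. It fails for every number of fitted components, and already for data from two components.

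### 1.2. *Earlier Results*

Srebro (2007) asked whether the population likelihood of a normal mixture can have non-global local maxima. For known equal weights and a known common variance, there are none with two components (Xu *et al.*, 2016; Daskalakis *et al.*, 2017), but there can be with three (Jin *et al.*, 2016). Tosh and Dasgupta (2014) constructed data sets on which a collapsed Gibbs sampler with known variance is slow.

Enlarging the model often helps. Xu *et al.* (2018) showed the benefit of freeing the weights. Chen *et al.* (2024) conjectured that extra components let the EM algorithm succeed. Zhou *et al.* (2025) proved this for randomly started gradient EM, with separated components of known covariance. Global convergence of population EM on the line, with free weights and no separation, has recently been announced (arXiv:2612.34252). Our theorems show that freeing the variances as well creates maxima that no amount of overfitting is guaranteed to remove.

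For heavily overlapping components, maximizing the likelihood amounts to matching successive moments (Katsevich and Bandeira, 2023). Pearson (1894) found that his five moment equations can have two admissible solutions, and Hardt and Price (2015) derived estimation lower bounds from such pairs. These facts suggest a spurious maximum when two components are fitted. With $K>2$ components, however, the relevant $2K+1$ equations have $3K-1$ unknowns, and a false solution might slide continuously to the true one. Our main contribution is a topological invariant that prevents this.

We use the bound of Kalai *et al.* (2010) on the zeros of a combination of normal densities. Combinations attaining it have been built from Gauss–Hermite quadrature (Zhang and Zhang, 2026) and by adding one term at a time (arXiv:2612.49006). The first step of Section 4.4 is of the same kind.

Section 2 states the results on the likelihood, and Section 3 derives their consequences for sampling. The two constructions occupy Sections 4 and 5.

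## 2. TRAPS IN OVERFITTED MIXTURES

Write $\phi(x|\mu,\sigma)$ for the density of $\mathcal N(\mu,\sigma^2)$. The fitted model is
$$f_\theta(x)=\sum_{j=1}^Kp_j\,\phi(x|\mu_j,\sigma_j),\qquad\theta\in\Theta_K,$$
where $\Theta_K$ is defined by $p_j>0$, $\sum p_j=1$ and $\sigma_j>0$. The observations are independent draws from a normal mixture $f^*$ with $k\leq K$ components. Let $\mathrm{KL}(\theta)=\int f^*\log(f^*/f_\theta)$.

A *trap* is a compact set $U\subset\Theta_K$ such that
$$0<\kappa_0=\min_U\mathrm{KL}<\kappa_1=\min_{\partial U}\mathrm{KL}.\tag{2.1}$$
It contains a non-global local maximum of the population likelihood, and every path from there to the true density crosses a barrier. Replacing $U$ by the union of its relabelled copies, we may take it to be invariant under relabelling. Condition (2.1) persists under small changes in the parameters of $f^*$.

*Theorem 1.* Let $K\geq k\geq2$ and $\frac12<\alpha<1$. Let $G$ be a combination of $k-2$ distinct normal densities, none of them standard, with positive weights of total $1-\eta<1$ (so $G=0$ and $\eta=1$ if $k=2$). There is $\varepsilon_0>0$, depending on $K$, $\alpha$ and $G$, such that
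$$f^*(x)=G(x)+\eta\{\alpha\,\phi(x|-\varepsilon,1)+(1-\alpha)\,\phi(x|0,1)\}\tag{2.2}$$
has a trap in $\Theta_K$ whenever $0<|\varepsilon|<\varepsilon_0$.

Since $\varepsilon_0$ depends on $K$, one might hope to choose $K$ in the light of $f^*$. With three components this too can fail.

*Theorem 2.* There are absolute constants $L_0$ and $C$ such that, for $L\geq L_0$ and every $K\geq3$,
$$f^*(x)=\tfrac13\{\phi(x|-L,1)+\phi(x|0,1)+\phi(x|L,1)\}\tag{2.3}$$
has a trap in $\Theta_K$ with $\kappa_0\geq\frac23\log L-C$.

*Example 1.* A single normal density has no trap. Take $f^*$ standard, let $X\sim f_\theta$, and let $Y$ be an independent standard normal variable. As $r$ decreases from 1 to 0, the law of $rX+(1-r^2)^{1/2}Y$ follows a path in $\Theta_K$ that ends at $f^*$. This transformation preserves $f^*$, so by the data processing inequality the divergence never exceeds $\mathrm{KL}(\theta)$. This is incompatible with (2.1).

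Thus, for any $K\geq k$, some $k$-component mixture has a trap in $\Theta_K$ if and only if $k\geq2$.

## 3. BAYESIAN SAMPLING IN A TRAP

### 3.1. *The Algorithms*

For an allocation $z\in\{1,\dots,K\}^n$, let $L_z(\theta)=\prod_ip_{z_i}\phi(x_i|\mu_{z_i},\sigma_{z_i})$. The likelihood is $L=\sum_zL_z$, and the target distribution is
$$\Pi(\mathrm d\theta,z)=Z^{-1}L_z(\theta)\,\pi(\mathrm d\theta).$$
We consider two settings:

(a) $\pi$ is proper, with a positive continuous density, as for the usual conjugate priors;

(b) $\pi$ has density $\prod_j\sigma_j^{-1}$ or $\prod_j\sigma_j^{-2}$ in $(p,\mu,\sigma)$, and $z$ must give at least two observations to each component.

Setting (b) is the non-informative approximation of Diebolt and Robert (1994), without an order restriction on the weights.

A *Bayesian sampler* is a Markov chain on $(\theta,z)$ each step of which preserves $\Pi$ and leaves unchanged either $z$, or $\theta$ up to relabelling. This covers data augmentation, fully conditional Gibbs sampling and Metropolis updates of $\theta$ given $z$. For exchangeable priors it also covers random permutation of the labels.

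### 3.2. *Convergence*

*Theorem 3.* In setting (a) or (b), let $U$ be a trap that is invariant under relabelling. Fix $0<c<(\kappa_1-\kappa_0)/2$, and let $V$ be the non-empty open set $\{\theta\in U:\mathrm{KL}(\theta)<\kappa_1-2c\}$. Draw $\theta^{(0)}$ from a fixed law $\nu$ with locally bounded density, and $z^{(0)}$ from $\Pi(z|\theta^{(0)})$. Then, for almost every sequence of observations, $\Pi(U)\leq\exp\{-n\kappa_0+o(n)\}$ and every Bayesian sampler satisfies
$$P\{\theta^{(0)}\in V\text{ and }\theta^{(m)}\notin U\text{ for some }m\leq e^{cn}\}\leq e^{-cn+o(n)}.$$

In particular, the total variation distance to the posterior stays above $\nu(V)-o(1)$ for $e^{cn}$ steps, even when the labels are ignored.

*Proof in setting (a).* Put $L^*=\prod_if^*(x_i)$. The uniform strong law gives
$$L(\theta)=L^*\exp\{-n\,\mathrm{KL}(\theta)+o(n)\}\tag{3.1}$$
uniformly on compact sets. Integrating over $U$, and over small neighbourhoods of a true parameter, we obtain
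$$Z\,\Pi(U)=L^*e^{-n\kappa_0+o(n)},\qquad Z\geq L^*e^{-o(n)}.\tag{3.2}$$
This proves the first assertion.

A step that leaves $U$ must keep $z$ fixed. In the stationary regime its probability is therefore at most
$$F=\sum_z\min\{\Pi(U,z),\Pi(U^c,z)\}.$$
In the coordinates $(p_j,\mu_j/\sigma_j^2,1/\sigma_j^2)$, the set $\Theta_K$ is convex and $\log L_z$ is concave. Every segment from $U$ to $U^c$ meets $\partial U$. Hence $L_z$ is bounded by $B_z=\max_{\partial U}L_z$ on at least one of $U$ and $U^c$, and
$$ZF\leq\sum_zB_z.\tag{3.3}$$

Given $\delta>0$, cover $\partial U$ by finitely many balls, centred on $\partial U$, in each of which every $\log\{p_j\phi(x|\mu_j,\sigma_j)\}$ varies by at most $\delta(1+x^2)$. Then $B_z$ is at most $\exp\{\delta\sum_i(1+x_i^2)\}$ times the sum of $L_z$ over the centres. Summing over $z$, using (3.1) and letting $\delta\to0$ gives
$$ZF\leq L^*e^{-n\kappa_1+o(n)}.\tag{3.4}$$

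On $V$, the initial law has density at most $(Z/L^*)e^{n(\kappa_1-2c)+o(n)}$ with respect to $\Pi$. The probability of starting in $V$ and leaving $U$ at any given step is thus at most $e^{-2cn+o(n)}$. It remains to sum over the steps. ∎

*Corollary 1.* Under the same assumptions, if data augmentation converges in total variation at a uniform rate $C\rho^m$, then $1-\rho\leq\exp\{-n(\kappa_1-\kappa_0)+o(n)\}$.

*Proof.* The parameter chain is reversible with non-negative spectrum. By Jensen's inequality, the lag $m$ autocorrelation of the indicator of $U$ is at least the $m$th power of its lag 1 autocorrelation. Hence $1-\rho\leq F/\{\Pi(U)\Pi(U^c)\}$, and (3.2) and (3.4) apply. ∎

### 3.3. *Non-informative Priors*

Two points need attention in setting (b). First, a positive fraction of the observations lie in $[-1,1]$, and their allocation probabilities are bounded below for $\theta$ in a compact set. The restriction on $z$ therefore multiplies $L$ by $1-o(1)$ on such a set, and (3.1) is unaffected.

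Secondly, (3.3) holds up to a constant factor. If $L_z\leq B_z$ on $U$, we use $\pi(U)<\infty$. Otherwise $L_z\leq B_z$ on $U^c$, and $L_z$ has its global maximum at some $\hat\theta\in U$. Then
$$L_z(\theta)=L_z(\hat\theta)e^{-nI(\theta)},\qquad I(\theta)=\sum_j\hat p_j\log(\hat p_j/p_j)+\sum_j\hat p_jI_j,$$
where $I_j$ is the divergence from $\mathcal N(\hat\mu_j,\hat\sigma_j^2)$ to $\mathcal N(\mu_j,\sigma_j^2)$.

Choose $n_0$ with $n_0p_j\geq2$ throughout $U$. Then $e^{-n_0I}\leq\prod_je^{-2I_j}$, whose $\pi$-integral is bounded uniformly in $\hat\theta\in U$. The number $\iota=\min_{\partial U}I$ is also uniformly bounded, and $I\geq\iota$ on $U^c$. For $n\geq n_0$, therefore,
$$\int_{U^c}L_z\,\mathrm d\pi\leq L_z(\hat\theta)e^{-(n-n_0)\iota}\int e^{-n_0I}\,\mathrm d\pi\leq CB_z.$$
The rest of the proof is unchanged.

## 4. OVERLAPPING COMPONENTS

We shall imitate the close pair in (2.2) by one wider component and several narrower ones, matching as many moments as possible. The narrow components will all be attached to the same member of the pair, in a sense that cannot change while the moments remain matched.

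### 4.1. *Signed Mixtures*

A *node* is a pair $v=(\mu,\tau)$, with *position* $\mu$ and *date* $\tau$. Put $e_v(s)=\exp(\mu s-\tau s^2/2)$. A *signed mixture* is a finite non-empty sum
$$E(s)=\sum_vP_v(s)e_v(s)$$
over distinct nodes, with non-zero real polynomials $P_v$. It is *simple* if they are constants, which we then call weights. Comparing growth as $s\to+\infty$ shows that $E\neq0$. Its *order* is the multiplicity of its zero at $s=0$, and its *coefficients* are its Taylor coefficients there.

Let $\phi_t$ be the $\mathcal N(0,t)$ density, with $\phi_t=0$ for $t\leq0$. The *profile* of $E$ is
$$h(x,t)=\sum_vP_v(-\partial_x)\,\phi_{t-\tau_v}(x-\mu_v).$$
Away from the nodes it is smooth, jointly with its parameters, and solves $h_t=h_{xx}/2$. After the last date, $\int e^{sx}h(x,t)\,\mathrm dx=e^{ts^2/2}E(s)$. If $E$ has order $r$, then $h(\cdot,t)$ is orthogonal to all polynomials of degree below $r$, and so changes sign at least $r$ times.

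We use the classical *rule of signs* (Karlin, 1968, chapter 5): if a non-zero finite signed measure changes sign at most $r$ times, its convolution with a normal density has at most $r$ real zeros, counted with multiplicity.

*Lemma 1.* The order of $E$ is at most
$$\sum\nolimits'(\deg P_v+1)-1+\sum\nolimits''\bigl(2\lfloor\deg P_v/2\rfloor+2\bigr),$$
where $\sum'$ runs over the nodes of earliest date and $\sum''$ over the others.

*Proof.* We count the sign changes of $h(\cdot,t)$, whose number cannot increase between dates. At a date $\tau$, delete $h(\cdot,\tau)$ on a short interval around each new position. Put there $\deg P_v+1$ point masses forming a finite difference approximation to $P_v(-\partial_x)\delta_{\mu_v}$.

At the first date this gives at most $\sum'(\deg P_v+1)-1$ changes. At a later date, each inserted block adds an even number of changes, at most $\deg P_v+2$. Apply the rule of signs and let the intervals shrink; a pointwise limit cannot have more sign changes. ∎

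A simple mixture with $N$ nodes therefore has order at most $2N-2$, which is the bound of Kalai *et al.* (2010). We call it *extremal* when equality holds. Extremal mixtures have the following regularity property.

(R) Fix all the dates, and the weight and position of one node. The map from the other $2N-2$ weights and positions to the coefficients of degrees $0,\dots,2N-3$ has an invertible derivative.

Indeed, a non-zero vector in the kernel would give a signed mixture of order at least $2N-2$, with at most $N-1$ nodes and polynomials of degree at most 1. Lemma 1 bounds its order by $2N-3$.

### 4.2. *One-sided Solutions*

Fix $q\geq1$ and put $d=2q+4$. Let $\mathcal S$ be the set of parameter values for which
$$E=\alpha e_A+\beta e_B-\sum_{j=0}^qw_je_{(\mu_j,\tau_j)},\qquad A=(\mu_A,0),\quad B=(\mu_B,0),\tag{4.1}$$
has order at least $d$, subject to
$$\alpha,\beta,w_j>0,\qquad\mu_A<\mu_B,\qquad\tau_0<0<\tau_1,\dots,\tau_q.$$
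Node 0 is called *wide* and nodes $1,\dots,q$ *narrow*. By lemma 1, the $q+3$ nodes are distinct and $E$ is extremal. Let $D>0$ be the absolute value of its coefficient of degree $d$.

*Lemma 2.* On $\mathcal S$, the profile has four zeros for small $t>0$. They extend to curves of zeros $\gamma_1(t)<\dots<\gamma_4(t)$, defined for all $t>0$. These curves meet no node and are jointly continuous in $t$ and the parameters.

*Proof.* No sign change can be lost in the count of lemma 1. By the rule of signs, $h(\cdot,t)$ thus has exactly $4+2\#\{j\geq1:\tau_j<t\}$ zeros, all simple. Moreover $h(\mu_j,\tau_j)>0$ for $j\geq1$, because a negative mass placed in, or at the end of, a negative interval creates no sign change.

The implicit function theorem therefore continues the zeros at any time $t_1>0$ to nearby times. By the count, these continuations include all the zeros at times slightly before $t_1$. A zero followed forwards in time can consequently neither disappear, escape to infinity nor meet another. The same theorem, applied along compact arcs, gives continuity in the parameters. ∎

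Call a solution *one-sided* if $\mu_j<\gamma_2(\tau_j)$ for every narrow node, and let $\mathcal G$ be the set of these solutions. Equality never occurs, so $\mathcal G$ *is both open and closed in* $\mathcal S$. This is the invariant announced in Section 1.2. It restricts how a narrow node can approach $B$.

*Lemma 3.* On $\mathcal G$, every narrow node satisfies
$$\frac{(\mu_j-\mu_B)^2}{\tau_j}\geq\log\frac{\beta^2|\tau_0|}{w_0^2\tau_j}.\tag{4.2}$$

*Proof.* Write $h=u_1-u_2$, with
$$u_1=\beta\phi_t(x-\mu_B)-w_0\phi_{t-\tau_0}(x-\mu_0),\qquad u_2=\sum_{j\geq1}w_j\phi_{t-\tau_j}(x-\mu_j)-\alpha\phi_t(x-\mu_A).$$
For $t_0\leq t\leq T$, consider $u_1$ on $\{x\leq\gamma_3(t)\}$ and $u_2$ on $\{x\geq\gamma_2(t)\}$. By one-sidedness, each solves the heat equation throughout its region. Both vanish at infinity, and they agree on $\gamma_2$ and on $\gamma_3$.

Take $t_0>0$ small, so that $u_2(\cdot,t_0)<0$. The profile is then positive at $\mu_A$ and $\mu_B$, and negative at their midpoint and in both tails. Hence $\mu_B\in(\gamma_3,\gamma_4)$ at time $t_0$. Since $\tau_0<0$, the set $\{u_1(\cdot,t_0)>0\}$ is an interval. It contains $\mu_B$ and $h$ is positive on it, so it lies in $(\gamma_3,\gamma_4)$. Both functions are thus initially non-positive on their regions.

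Suppose that the larger of their two suprema is $M>0$. By the weak maximum principle, it is attained by $u_1$ on $\gamma_3$ or by $u_2$ on $\gamma_2$, at a time after $t_0$. The other function equals $M$ at the same point, which is not on its own lateral boundary. The strong maximum principle (Friedman, 1964, chapter 2) makes it equal to $M$ on a horizontal half-line. This contradicts its decay.

Hence $u_1\leq0$ at every narrow node, and so $\beta\phi_{\tau_j}(\mu_j-\mu_B)\leq w_0(2\pi|\tau_0|)^{-1/2}$. This is (4.2). ∎

### 4.3. *Compactness*

We must exclude escapes from $\mathcal G$ through collisions, vanishing weights or distant nodes. In this subsection, series converge coefficient by coefficient, subsequences are taken as needed, and the sequence index is omitted. The notation $a\asymp b$ means that $a/b$ and $b/a$ stay bounded. Our use of Hilbert's basis theorem is in the spirit of Belkin and Sinha (2010).

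*Lemma 4.* Consider a sequence of simple mixtures with $N$ nodes, all tending to $(0,0)$. After division by suitable positive numbers, a subsequence converges to a non-zero polynomial of degree at most $2N-2$.

*Proof.* The coefficient $H_j(v)$ of $s^j$ in $e_v$ is a homogeneous polynomial of degree $j$, if $\mu$ has degree 1 and $\tau$ has degree 2. The vectors $(H_j(v_1),\dots,H_j(v_N))$ generate a module over the polynomials in the nodes. By Hilbert's basis theorem, those with $j\leq J$ suffice, for some $J$. The coefficients $a_j$ of the mixture therefore satisfy
$$a_j=\sum_{i\leq J}R_{ji}a_i\qquad(j>J),$$
where $R_{ji}$ can be taken homogeneous of degree $j-i>0$, and so tends to zero. Dividing by $\max_{i\leq J}|a_i|$, we obtain a non-zero polynomial limit $P$.

Write $P(-\partial_x)\phi_t=Q\phi_t$. As $t\to0$, a rescaling of $Q$ tends to a Hermite polynomial. We can thus fix $t$ so that $Q$ has $\deg P$ simple real zeros.

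Each profile $h(\cdot,t)$ changes sign at most $2N-2$ times. There is therefore a polynomial $W$ of degree at most $2N-2$, with coefficient vector of norm 1, such that $Wh\geq0$. Let $W_\infty$ be a limit of these polynomials. Convergence of moments gives $\int W_\infty Q\,Y^2\phi_t\geq0$ for every polynomial $Y$. Polynomials are dense in $L^2(|W_\infty Q|\phi_t\,\mathrm dx)$, so $W_\infty Q\geq0$. Hence $\deg P\leq\deg W_\infty\leq2N-2$. ∎

A sequence of simple mixtures with $N$ nodes is *nearly extremal* if the coefficient of degree $2N-2$ has modulus $\Delta>0$ and all lower coefficients are $o(\Delta)$.

*Lemma 5.* Suppose that the nodes of a nearly extremal sequence converge. Group them into clusters $C$ according to their limits $v_C$, and let $E^C$ be the corresponding partial sums. Then exactly one cluster has the earliest limiting date and, along a subsequence,
$$E^C/\Delta\to P_Ce_{v_C},\qquad P_C\neq0,\qquad\deg P_C=2|C|-2.$$

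*Proof.* Apply lemma 4 to each $E^C/e_{v_C}$, and let $\lambda$ be the largest of the normalizing numbers. Then $E^C/\lambda\to P_Ce_{v_C}$, with $\deg P_C\leq2|C|-2$ and not all $P_C$ zero. The sum of these limits is a signed mixture of order at least $2N-2$.

If $l$ of its nodes have the earliest date, lemma 1 bounds its order by $2N-l-1$. The bound is smaller still if some $P_C$ vanishes or has degree below $2|C|-2$. Thus $l=1$, all the degrees are maximal, and the order is exactly $2N-2$. The last fact shows that $\Delta/\lambda$ has a non-zero limit. ∎

The set $\mathcal G$ is preserved by multiplying $E$ by a positive constant, by translating the positions, and by the dilations $(\mu,\tau)\mapsto(c\mu,c^2\tau)$ with $c>0$. We may therefore *normalize* a solution so that
$$\mu_A=-1,\qquad\mu_B=0,\qquad\alpha+\beta=1=\sum_jw_j.$$
The *radius* of a set of nodes is the largest value of $\max(|\mu|,|\tau|^{1/2})$ on it. Let $r\geq1$ be the radius of the whole solution.

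*Proposition 1.* Every sequence of normalized solutions in $\mathcal G$, with $\beta$ bounded away from 0, has a subsequence along which

(a) $|\tau_0|\asymp1$;

(b) $D\geq cr^2$ for some $c>0$;

(c) if $r$ is bounded, the solutions converge to a point of $\mathcal G$.

*Proof.* We magnify repeatedly around $B$. Let $C_0$ contain all the nodes. Given $C_i\neq\{B\}$, of radius $r_i$, dilate it by $1/r_i$ and make its nodes converge. Let $C_{i+1}$ be the cluster of $B$. This is a proper subset of $C_i$, so we reach $C_l=\{B\}$ after finitely many steps.

Put $N_i=|C_i|$, and let $D_i$ be the modulus of the coefficient of degree $2N_i-2$ in $E^{C_i}$. Thus $D_0=D$ and $D_l=\beta$. The sequence $E^{C_i}(s/r_i)$ is nearly extremal for $i=0$. Whenever it is so, lemma 5 shows that $E^{C_{i+1}}(s/r_i)$, divided by $D_ir_i^{2-2N_i}$, tends to a polynomial of exact degree $2N_{i+1}-2$. Hence
$$D_i\asymp D_{i+1}\,r_i^{2(N_i-N_{i+1})}.\tag{4.3}$$
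If $i+1<l$, replacing $r_i$ by $r_{i+1}=o(r_i)$ multiplies the $j$th coefficient by $(r_i/r_{i+1})^j$. The next sequence is then nearly extremal too, so (4.3) holds for every $i<l$.

Now take the index $i$ for which $A\in C_i\setminus C_{i+1}$. Then $r_i\asymp1$, and $A$ and $B$ lie in different clusters of date 0. By lemma 5 there must be an earlier cluster. It can only be the wide node, which proves (a).

Suppose that $C_{i+1}\neq\{B\}$. Its other members are narrow nodes with $\tau_j\to0$. By (a), (4.2) and $w_0\leq1$, they satisfy $\tau_j=o(\mu_j^2)$. After dilation by $1/r_{i+1}$ there are then at least two clusters, all of date 0, contrary to lemma 5. Thus $l=i+1$. Every radius in (4.3) is therefore at least 1, and multiplying these relations gives (b).

If $r$ is bounded, then $l=1$ and $D\asymp1$, and we may assume that all nodes and weights converge. Each $E^C$ then tends to a constant multiple of $e_{v_C}$. By lemma 5, every cluster is a single node with non-zero limiting weight, so the limit is extremal.

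No narrow node can have limiting date 0. It would add a negative mass to the negative profile of the wide node and create no sign change, contradicting extremality. The limit is therefore in $\mathcal S$, and hence in the closed subset $\mathcal G$. ∎

### 4.4. *Existence*

*Proposition 2.* For every $q\geq1$ and $\frac12<\alpha<1$, the set $\mathcal G_\alpha$ of normalized one-sided solutions with weight $\alpha$ at $A$ is non-empty. For every $\Lambda$, its subset $\{D\leq\Lambda\}$ is compact.

*Proof.* Compactness follows from proposition 1(b) and (c). For existence, we give all the narrow nodes date 1 and the wide node date $-\lambda^2$, and let $\lambda$ increase from 0.

*Small $\lambda$.* The three-node mixture
$$\tfrac12e^{-s}+\tfrac12e^s-e^{s^2/2}=-s^4/12+O(s^6)$$
is extremal. By (R), varying its first two terms gives a smooth family $F_y$, for $y\in\mathbf R^4$ near 0, whose first four coefficients are $y_0,\dots,y_3$. For $c\in\mathbf R^4$ and small $\lambda$, define
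$$F_{\lambda,c}(s)=12\lambda^{-4}F_y(\lambda s),\qquad y_i=\lambda^{4-i}c_i/12.$$
Its coefficients extend smoothly to $\lambda=0$, where $F_{0,c}=c_0+c_1s+c_2s^2+c_3s^3-s^4$.

Let $\mathrm{He}_j$ be the Hermite polynomials, defined by $(-\partial_x)^j\phi_1=\mathrm{He}_j\phi_1$. Let $\xi_1<\dots<\xi_{q+4}$ be the zeros of $\mathrm{He}_{q+4}$, with Gauss–Hermite weights $\rho_j>0$. Put
$$Q(x)=-(x-\xi_1)(x-\xi_{q+2})(x-\xi_{q+3})(x-\xi_{q+4}),$$
and choose $c$ so that $F_{0,c}(-\partial_x)\phi_1=Q\phi_1$. For $1\leq j\leq q$, take
$$\mu_j=\xi_{j+1},\qquad w_j=\rho_{j+1}Q(\xi_{j+1})>0.$$
The quadrature is exact up to degree $2q+7$, so $Q\phi_1\,\mathrm dx$ and $\sum_{j\geq1}w_j\delta_{\mu_j}$ have the same moments up to degree $2q+3$. Consequently
$$F_{\lambda,c}-\sum_{j=1}^qw_je_{(\mu_j,1)}\tag{4.4}$$
has order at least $d$ at $\lambda=0$.

The derivative of its first $d$ coefficients with respect to the $d$ variables $(c,w_j,\mu_j)$ is invertible. Otherwise there would be a signed mixture of order at least $d$, with degree at most 3 at $(0,0)$ and at most 1 at the narrow nodes, whereas lemma 1 allows only $2q+3$. The implicit function theorem thus gives a branch of solutions (4.4) in $\mathcal S$ for small $\lambda>0$.

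The three terms of $F_{\lambda,c}$ have weights $O(\lambda^{-4})$ and radius $O(\lambda)$. Taylor expansion to fourth order therefore gives $h(\cdot,1)=Q\phi_1+O(\lambda)$, locally uniformly. Hence $\gamma_2(1)\to\xi_{q+2}$, and the branch is one-sided. Its normalized weight $\alpha(\lambda)$ at $A$ tends to $\frac12$ as $\lambda\to0$.

*Continuation.* Fix the weight and position of the wide node. By (R), the branch continues in a locally unique way to a maximal interval $(0,\lambda^*)$, and it stays in $\mathcal G$. Suppose that $\alpha(\lambda)<\alpha$ throughout.

Normalize the solutions and apply proposition 1 as $\lambda\to\lambda^*$. By (a), the wide date $\tau_0$ and the common narrow date $|\tau_0|/\lambda^2$ are bounded. The radius is bounded too, since otherwise dilation by $1/r$ would give at least two clusters, all of date 0. By (c), a subsequence converges in $\mathcal G$.

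The limiting narrow date is positive, so $\lambda^*<\infty$. Property (R) at the limit then extends the branch beyond $\lambda^*$, a contradiction. By continuity, $\alpha(\lambda)=\alpha$ for some $\lambda$. ∎

### 4.5. *Proof of Theorem 1*

Take $q=K-k+1$. Let $\omega=(w_j,\mu_j,\tau_j)_{0\leq j\leq q}$ range over the set $\Omega$ defined by $w_j>0$, $\sum w_j=1$ and $\tau_0<0<\tau_1,\dots,\tau_q$. Let $a_i(\omega)$ be the coefficients of (4.1), with the given $\alpha$ and with $\beta=1-\alpha$, $\mu_A=-1$ and $\mu_B=0$. Write $g^*$ for the density in braces in (2.2), and put
$$g_\omega(x)=\sum_{j=0}^qw_j\,\phi_{1-\varepsilon^2\tau_j}(x-\varepsilon\mu_j).$$
The difference $g^*-g_\omega$ has moment-generating function $e^{s^2/2}E(\varepsilon s)$. Its Taylor series in $\varepsilon$ is $\phi_1\sum_{i\geq1}\varepsilon^ia_i\mathrm{He}_i$.

Let $G_\delta$ be obtained by adding a small vector $\delta$ to the weights, means and variances of $G$, and let $1-\eta_\delta$ be its mass. (If $k=2$, omit $\delta$.) For $\varepsilon\neq0$, the densities
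$$f=G_\delta+\eta_\delta\,g_\omega$$
give coordinates $(\delta,\omega)$ on an open subset of $\Theta_K$, wherever the variances are positive.

*Upper bound.* Fix $\omega^\circ\in\mathcal G_\alpha$. For small $\varepsilon$, Taylor's formula gives $|g^*-g_{\omega^\circ}|\leq C|\varepsilon|^de^{-0.4x^2}$, while $g_{\omega^\circ}\geq ce^{-0.6x^2}$. Bounding the divergence by the $\chi^2$-distance, we find
$$\mathrm{KL}(0,\omega^\circ)^{1/2}\leq C_0|\varepsilon|^d.\tag{4.5}$$

*Lower bound.* Consider the linear map
$$T(\delta,b)=\delta\cdot\nabla(G_\delta+\eta_\delta\phi_1)\big|_{\delta=0}-\phi_1\sum_{i=1}^db_i\mathrm{He}_i.$$
It is injective, because polynomial multiples of distinct normal densities are linearly independent. Its range is finite dimensional and consists of functions determined by their moments. Thus $\|T(\delta,b)\|\geq c(|\delta|+|b|)$, where $\|\cdot\|$ is the largest modulus of the moments up to some fixed degree $M$.

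With $b_i=\eta_\delta\varepsilon^ia_i(\omega)$, and $\omega$ in a compact set $W\subset\Omega$,
$$\|f-f^*-T(\delta,b)\|\leq C(|\delta|^2+|\varepsilon||\delta|)+O_W(|\varepsilon|^{d+1}).$$
Also, by the Cauchy–Schwarz inequality, for $j\leq M$,
$$\Bigl\{\int x^j(f-f^*)\Bigr\}^2\leq2\int x^{2j}(f+f^*)\int(\sqrt f-\sqrt{f^*})^2\leq C\,\mathrm{KL}(\delta,\omega).$$
The constants $C$ do not depend on $W$ once $\varepsilon$ is small enough. There are consequently $c_0,\delta_0>0$, independent of $W$, such that for $|\delta|\leq\delta_0$, $\omega\in W$ and small $\varepsilon$,
$$\mathrm{KL}(\delta,\omega)^{1/2}\geq c_0\Bigl(|\delta|+\max_{1\leq i\leq d}|\varepsilon^ia_i(\omega)|\Bigr)-O_W(|\varepsilon|^{d+1}).\tag{4.6}$$

*The trap.* Choose $\Lambda>\max\{D(\omega^\circ),2C_0/c_0\}$. The set $\mathcal G_\alpha\cap\{D\leq\Lambda\}$ is compact, and $\mathcal G$ is open in $\mathcal S$. This set therefore has a compact neighbourhood $W\subset\Omega$ that meets $\mathcal S$ only in $\mathcal G$.

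At every point of $\partial W$, either $a_i\neq0$ for some $i<d$, or $|a_d|>\Lambda$. By compactness, $\max_i|\varepsilon^ia_i|\geq\Lambda|\varepsilon|^d$ on $\partial W$ for small $\varepsilon$.

Let $U$ correspond to $\{|\delta|\leq\delta_0\}\times W$. Inequalities (4.5) and (4.6) give $\kappa_0<\kappa_1$ for small $\varepsilon$. Throughout $U$, the wide component is close to the standard normal density but has variance greater than 1, so it is not a component of $f^*$. Hence $f\neq f^*$ on $U$, and $\kappa_0>0$. ∎

## 5. SEPARATED COMPONENTS

We now prove theorem 2. One wide component will cover both outer groups in (2.3). It disturbs the fit at the centre, so that every further component is useful there and is kept there. Venturi *et al.* (2019) used a related confinement argument for wide neural networks. Below, $L$ is large and all constants are independent of $K$.

### 5.1. *Preliminary Bounds*

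We drop the constraint on the total weight and minimize
$$J(f)=\int f-\int f^*\log f,\qquad f=R+g.$$
Here $R=w\,\phi(\cdot|Lm,L\varsigma)$, with $(w,m,\varsigma)$ in the closed ball $\mathcal W$ of radius $\frac14$ about $(\frac23,0,1)$. The function $g$ is a non-negative combination of normal densities with parameters in
$$\mathcal B=\{|\mu|\leq L^{1/2},\ 0<\sigma\leq L^{1/4}\}.$$
The derivative of $J(R+tg)$ in $t$ exceeds $\int g-1/t$, so only the case $\int g\leq1$ matters.

Put $a=\phi_1/3$, $\ell=\log L$ and $I=[-\ell,\ell]$. We have $R\leq C/L$ everywhere and $R\geq c/L$ on $[-L,L]$. The ratio $(f^*-a\mathbf 1_I)/R$ is at most $C/L$ on $[-L/2,L/2]$ and at most $CL$ elsewhere. Hence
$$\int\phi(x|\mu,\sigma)\,\frac{f^*-a\mathbf 1_I}{R}\,\mathrm dx\leq\frac CL,\qquad(\mu,\sigma)\in\mathcal B.\tag{5.1}$$

The function $\log\{(R+a)/f\}$ is at least $\log(a/f)$, and also at least $-g/R$. Integrating the first bound against $a\mathbf 1_I$ and the second against $f^*-a\mathbf 1_I$ gives
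$$J(f)-J(R+a)\geq\int_I\{a\log(a/f)-a+f\}-C\ell/L.\tag{5.2}$$
The integrand is non-negative. Direct calculation, with (5.1), also gives
$$J(R+a)=\tfrac23\log L+\text{constant}+w+\tfrac23\Bigl\{\log\frac\varsigma w+\frac{1+m^2}{2\varsigma^2}\Bigr\}+o(1)\tag{5.3}$$
uniformly on $\mathcal W$. The explicit function of $(w,m,\varsigma)$ has its unique minimum at the centre of $\mathcal W$.

### 5.2. *Proof of Theorem 2*

Let $J_q$ be the infimum of $J$ when $g$ has at most $q$ terms, and suppose that $f$ attains it for some $q\geq1$. Since $g=a$ is allowed, (5.2) and (5.3) show that $(w,m,\varsigma)$ is interior to $\mathcal W$ and that the integral in (5.2) is at most $C\ell/L$.

Where $a/f>e^2$, the integrand is at least $a$. As $f\geq c/L$ on $I$, it follows that $\int_Ia/f\leq C\ell$. The gradient function (Lindsay, 1983) therefore satisfies
$$u(\mu,\sigma)=\int\phi(x|\mu,\sigma)\frac{f^*}{f}\,\mathrm dx\leq C\ell\max_{x\in I}\phi(x|\mu,\sigma)+\frac CL$$
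on $\mathcal B$. In particular, $u<\frac12$ on the edges $|\mu|=L^{1/2}$ and $\sigma=L^{1/4}$.

Adding weight at $(\mu,\sigma)$ changes $J$ at rate $1-u(\mu,\sigma)$. Thus $u=1$ at each component of $g$, and these components are interior to $\mathcal B$.

Next, $u$ solves the heat equation in $(\mu,\sigma^2)$. If $g\neq0$ and $u\leq1$ on $\mathcal B$, the strong maximum principle would give $u=1$ along a horizontal segment reaching an edge. Hence $u>1$ somewhere in $\mathcal B$ when $g\neq0$, and adding a small component there shows that $J_{q+1}<J_q$.

We now check attainment by induction. We have $J_1<J_0$, by (5.3) and $J_0\geq\log L-C$. Suppose that $J_q<J_{q-1}$. Deleting a term $w_j\phi(\cdot|\mu_j,\sigma_j)$ from $g$ increases $J$ by at most
$$\int f^*\log\{1+w_j\phi(\cdot|\mu_j,\sigma_j)/R\}\leq C_L(w_j\sigma_j)^{1/2},$$
because $\log(1+y)\leq\sqrt y$. Along a minimizing sequence, all $w_j$ and $\sigma_j$ are therefore eventually bounded away from 0. The minimizers form a non-empty compact set on which all $q$ weights are positive. The preceding paragraph then gives $J_{q+1}<J_q$.

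Take $q=K-1$. Every minimizer is interior to the constraints, so stationarity under multiplication by a constant gives $\int f=1$. On $\Theta_K$, the functions $J$ and $\mathrm{KL}$ differ by a constant, which is bounded uniformly in $L$. A small compact neighbourhood of the set of minimizers is thus a trap, and (5.2) and (5.3) give $\kappa_0\geq\frac23\log L-C$. ∎

## 6. CONCLUSION

The geometric convergence of data augmentation can conceal a convergence time that is exponential in the sample size. This happens in one dimension, with a correctly specified model, for reasons unrelated to label switching. When the variances are estimated separately, no rule that sets the number of fitted components from the true number $k\geq2$ removes every trap. For density (2.3), no choice of $K\geq3$ does. With probability bounded away from 0, a run started from a proper prior of type (a), and stopped after polynomially many steps by any rule, then never leaves a region of vanishing posterior mass.

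The results are asymptotic. The exponent $c$ and the probability $\nu(V)$ may be very small, especially for large $K$, and we do not claim that most starting points fail. The bounds do not cover tempering, moves that change $K$, or moves that change $\theta$ and $z$ together. We also leave open the balanced case $\alpha=\frac12$ of theorem 1, and whether one fixed two-component density can have a trap for every $K$.
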